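# The Price of Slow Mixing in High-Dimensional Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity makes it possible to learn a linear dynamical system with $p$ nodes from a trajectory whose length $T$ is logarithmic in $p$. However, guarantees for efficient estimators deteriorate polynomially with the relaxation time $\tau$, whereas least squares in low dimensions needs no mixing. We show that this loss is real and determine its size. For stationary systems whose rows lie in an $\ell_q$ ball of radius $R$, the minimax entrywise error in high dimensions is
$$\min\Big\{1,\ \sqrt{\log p/T}+R\,\tau^{q/2}(\log p/T)^{1-q/2}\Big\}.$$
This holds up to constants for $q\in\{0,1\}$ and up to a logarithmic factor in between. Learning without mixing is therefore impossible for every $q>0$. For exactly sparse systems the obstacle is computational. We prove that the lasso attains the rate for $T/\tau$ independent observations. Under a hardness assumption for sparse principal component analysis, no polynomial-time estimator improves its power of $\tau$.

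## 1. Introduction

Learning the interactions in a large network from one trajectory is difficult for two reasons: (i) the nodes may far outnumber the time points; and (ii) the observations may remain dependent for a long time. Each difficulty is well understood alone. The first is addressed by exact or approximate sparsity (Raskutti et al., 2011). The second is harmless in low dimensions, where least squares identifies a stable linear system however slowly it mixes (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019).

The picture is less clear when both are present. Guarantees for convex estimators of sparse autoregressions and diffusions depend on a stability margin (Bento et al., 2010; Loh and Wainwright, 2012; Basu and Michailidis, 2015; Han et al., 2015). Recent extensions also assume stability (Tyagi and Efimov, 2023; Dexheimer and Jeszka, 2026). The dependence can be severe. When the transition matrix has norm $1-1/\tau$, the squared-error bound of Basu and Michailidis (2015) can grow as $\tau^4$.

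There are reasons to suspect that such factors come from the analysis. In several well-specified problems, mixing affects only a burn-in period (Ziemann and Tu, 2022). Exhaustive search over sparse autoregressions can be analyzed with martingale tools alone (Ziemann et al., 2023). Gaussian graphical models can be learned from a Glauber trajectory without mixing (Shen et al., 2026).

Existing lower bounds do not resolve the matter. The mixing-time lower bound of Nagaraj et al. (2020) uses noise that depends on the state of the chain, and the hard systems of Tsiamis and Pappas (2021) have degenerate noise. To our knowledge, it has remained open whether slow mixing makes a fully observed, fully excited, high-dimensional system harder to learn.

In this paper, we show that it does. The table gives the trajectory length needed for a fixed small error when the rows lie in an $\ell_q$ ball of radius $R$, omitting logarithmic factors.

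| | $q=0$ | $0<q<1$ | $q=1$ |
|---|---|---|---|
| Necessary and sufficient | $R$ | $R^{2/(2-q)}\tau^{q/(2-q)}$ | $R^2\tau$ |
| Sufficient in polynomial time | $R\tau$ | $R^{2/(2-q)}\tau$ | $R^2\tau$ |

Both rows are unconditional. Under a hardness assumption, the power of $\tau$ in the second row cannot be lowered.

## 2. Autoregressions with Slow Mixing

### 2.1 The Vector Autoregression

We observe $x_0,\dots,x_T\in\mathbb R^p$ from the stationary process
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}N(0,\Omega).\tag{1}$$
Let $a_i$ be the $i$th row of $A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|A\|_{\max}=\max_{ij}|A_{ij}|$, and $\|A\|_{2,\infty}=\max_i\|a_i\|$. The design $X\in\mathbb R^{T\times p}$ has rows $x_0,\dots,x_{T-1}$ and columns $X_j$. Throughout, $p,T,\tau\ge2$ and $\rho=1-1/\tau$. The letters $c,C$ denote positive absolute constants.

### 2.2 Chains as Hidden Confounders

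Consider a directed chain of $n=\lceil\tau\rceil$ nodes with edge weights $\rho$. Its last node is a weighted sum of $n$ innovations, and no innovation reaches that node twice. The output is thus independent over time, with variance
$$\sigma^2=\sum_{j=0}^{n-1}\rho^{2j}\in[\max(1,\tau/16),\ \tau].\tag{2}$$
Here we used $\rho^{2\tau}\ge1/16$.

Among many such chains, an outgoing edge of weight $c\sqrt{\log p/(\tau T)}$ cannot be located from $T$ observations. The larger $\tau$ is, the more of these edges fit in an $\ell_q$ ball. Their combined input $h$ can have variance $b$ of order $R\tau^{q/2}(\log p/T)^{1-q/2}$. Although every node is recorded, $h$ behaves like an unobserved variable.

To see the consequence, suppress time indices and let
$$u=h+w,\qquad y=\pm(au-h)+w',\qquad a=b/(1+b).$$
For either sign, $y$ is independent of $u$. An observer who cannot reconstruct $h$ therefore cannot tell whether the edge from $u$ to $y$ has weight $a$ or $-a$. Theorem 2 makes this argument rigorous.

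## 3. Estimating the Transition Matrix

### 3.1 Correcting least squares with lagged residuals

Our estimator has two steps. The first is constrained least squares, solved separately for each row:
$$\hat a_i\in\arg\min\Big\{\sum_{t=0}^{T-1}(x_{t+1,i}-a^\top x_t)^2:\ \|a\|\le1,\ \sum_j|a_j|^q\le R\Big\}.\tag{3}$$
We use the convention $0^0=0$. With residuals $r_t=x_{t+1}-\hat Ax_t$, the second step is
$$\tilde A=\hat A+\frac1{T-1}\sum_{t=1}^{T-1}r_tr_{t-1}^\top.\tag{4}$$
This is a bias correction in the spirit of Zhang and Zhang (2014), with the previous residual serving as the instrument for $x_t$. It requires neither $\tau$ nor an estimate of an inverse covariance matrix. Problem (3) is convex when $q=1$.

### 3.2 A convex alternative

For $q<1$, problem (3) is not convex. We therefore also consider the lasso,
$$\hat a_i^{\rm L}\in\arg\min_a\ \frac1T\sum_{t=0}^{T-1}(x_{t+1,i}-a^\top x_t)^2+\mu\|a\|_1.\tag{5}$$
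Symmetric systems admit a much simpler estimator, which we describe in Appendix A.

## 4. Theoretical Properties

This section gives upper and lower bounds for these estimators. All proofs are in Appendix B. We first state the assumptions.

**Assumption 1.** $\|A\|\le1-1/\tau$.

We call $\tau$ the relaxation time. The systems in our lower bounds contain chains of length $\lceil\tau\rceil$, so their correlations do persist for a time of this order.

**Assumption 2.** $\max_i\sum_j|A_{ij}|^q\le R$, where $q\in[0,1]$ and $R\ge2$.

For $q=0$, each node has at most $R$ parents. Positive $q$ allows many weak edges, as in Han et al. (2015).

**Assumption 3.** $I/2\preceq\Omega\preceq I$.

Every direction is thus excited at every step. Together with Assumption 1, this gives $I/2\preceq\mathrm{Cov}(x_t)\preceq\tau I$.

Let $L=\log(pT\tau)$ and $\lambda=L/T$. Put $\bar\tau=\tau$ if $T\ge\tau L$, and $\bar\tau=\tau L$ otherwise. Define
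$$\psi=R\,\bar\tau^{q/2}\lambda^{1-q/2}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\psi\le c$. With probability at least $1-1/p$,*
$$\|\hat A-A\|_{2,\infty}^2\le C\psi,$$
*and, if $\Omega=I$,*
$$\|\tilde A-A\|_{\max}\le C(\sqrt\lambda+\psi).$$

Unlike the entrywise bound of Han et al. (2015), this result does not involve the $\ell_1$ norm of the inverse covariance. The next theorem shows that its dependence on $\tau$ is necessary.

**Theorem 2.** *Let $\Omega=I$ and $p\ge(10T\tau)^4$. For every estimator $\check A$, there is a matrix $A$ satisfying Assumptions 1 and 2 such that, with probability at least $0.4$,*
$$\|\check A-A\|_{\max}\ge c\min\Big\{1,\ \sqrt{\frac{\log p}T}+R\,\tau^{q/2}\Big(\frac{\log p}T\Big)^{1-q/2}\Big\}.\tag{6}$$

Hiding many small coefficients in a mixture is a known technique for independent data (Ren et al., 2015; Cai and Guo, 2017). Here the design cannot be chosen freely. It must be generated by the same sparse, stable system, with known noise and with all intermediate nodes visible. The chains of Section 2.2 meet these requirements.

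**Corollary 1.** *Let $\Omega=I$ and $p\ge(10T\tau)^4$.*

*(a) If $q\in\{0,1\}$ or $T\ge\tau L$, then (6) is the minimax entrywise rate up to absolute constants. Otherwise it is the minimax rate up to a factor $C(\log p)^{q/2}$.*

*(b) Put $T_*=R^{2/(2-q)}\tau^{q/(2-q)}\log p$. In either $\|\cdot\|_{\max}$ or $\|\cdot\|_{2,\infty}$, attaining a sufficiently small fixed error $\epsilon$ with probability $2/3$ requires $T>T_*$. A length $T\ge C_\epsilon T_*(\log p)^{q/(2-q)}$ suffices, and the last factor can be dropped when $q=1$.*

For $\ell_1$ balls, the minimax rate is thus $\min\{1,R\sqrt{\tau\log p/T}\}$, and it is attained in polynomial time. Here $\tau$ multiplies the leading term, so its effect is more than a burn-in. For $q<1$, we obtain a weaker guarantee in polynomial time.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $R(\tau\lambda)^{1-q/2}\le c$. With $\mu=C_\mu\sqrt{\tau\lambda}$ for a large absolute constant $C_\mu$, with probability at least $1-1/p$,*
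$$\|\hat A^{\rm L}-A\|_{2,\infty}^2\le CR\,(\tau\lambda)^{1-q/2}.$$

This is the usual rate for $T/\tau$ independent observations. It exceeds the bound in Theorem 1 by a factor $\tau^{1-q}$. To explain this gap, we introduce one more assumption.

In *negative-spike sparse PCA* with sparsity $k$, we receive independent samples in dimension $m=k^3$. We must decide whether they come from
$$N(0,I)\qquad\text{or}\qquad N\big(0,\ I-(1-1/k)vv^\top\big),$$
where $v$ is uniform among vectors with $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Algorithms may use real arithmetic and Gaussian sampling.

**Assumption 4.** For every $\eta>0$, no randomized polynomial-time test using $O(k^{2-\eta})$ samples has both error probabilities tending to zero as $k\to\infty$.

Kelner et al. (2024) and Buhai et al. (2024) base the hardness of sparse regression on problems of this form and support it with low-degree lower bounds. The assumption is unproved, but the following reduction does not depend on it.

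**Theorem 4.** *Let $k\ge10$, $2\le\tau\le k$, $R=2k^{1-q}\tau^{q/2}$ and $p=\lceil\tau\rceil(k^3-1)+1$. Suppose that an estimator using $T$ steps satisfies*
$$\|\check A-A\|_{2,\infty}^2\le\frac{\tau}{1600k}$$
*with probability at least $2/3$ for every system obeying Assumptions 1–3. Then negative-spike sparse PCA can be solved with error probability $O(1/k)$ from $O((T+\tau)\log k)$ samples. The test uses polynomial time and polynomially many calls to the estimator.*

**Corollary 2.** *Suppose Assumption 4 holds. Fix $q\in[0,1]$, $\epsilon\in(0,1]$ and $D>0$. No polynomial-time estimator guarantees*
$$\|\check A-A\|_{2,\infty}^2\le(\log p)^D\,\tau^{-\epsilon}\,R\,(\tau/T)^{1-q/2}$$
*with probability $2/3$ for all systems obeying Assumptions 1–3.*

Regressing one coordinate of a spiked sample on the others is an idea from Bresler et al. (2018) and the two papers above. The additional step here realizes the resulting ill-conditioned design as the output of a sparse, stable system, without knowledge of the spike.

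## 5. Discussion

We have shown that learning without mixing does not extend to high dimensions in general. It fails statistically under approximate sparsity. Under Assumption 4, it fails computationally under exact sparsity. Both lower bounds use long directed chains, and Appendix A shows that symmetric systems with isotropic noise pay no such price.

Our results have several limitations. The statistical lower bound uses a stationary start, and a system started from rest may be easier to learn. In the row norm, we determine the length needed for fixed accuracy but not the full minimax rate. The computational lower bound uses an unknown, well-conditioned $\Omega$ and is confined to $\tau\le k$ and $T\le k^{2-\eta}$. It would be interesting to know whether an efficient estimator can learn all exactly sparse stable systems from $\mathrm{poly}(R,\log p,\log\tau)$ steps.

## Appendix A. Additional Details on Symmetric Systems

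Let $A$ be symmetric with $\|A\|<1$, and let $\Omega=I$. The autocovariances are $\Gamma_h=A^{|h|}(I-A^2)^{-1}$. Hence $\Gamma_1-\Gamma_3=A$, an identity used by Chen et al. (2022). Setting $s_t=x_t-x_{t-2}$ gives $\mathbb E\,s_{t+1}s_t^\top=A$.

In an eigenbasis of $A$, the coordinates of $s_t$ are independent processes. The one with eigenvalue $a$ has spectral density $|1-e^{2i\omega}|^2/|e^{i\omega}-a|^2\le4$, because $|e^{i\omega}-a|\ge|\sin\omega|$. The covariance of $(s_2,\dots,s_T)$ therefore has norm at most $4$. For $T\ge3+\log p$, Lemma 2 below and a union bound give
$$\Big\|\frac1{T-2}\sum_{t=2}^{T-1}s_{t+1}s_t^\top-A\Big\|_{\max}\le C\sqrt{\frac{\log p}T}$$
with probability at least $1-1/p$. Neither $\tau$ nor sparsity enters this bound.

## Appendix B. Proof of Main Results

Call a sequence $(z_t,\varepsilon_t)\in\mathbb R^p\times\mathbb R$ of length at most $T$ *admissible* if there is a filtration such that:

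- $z_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is $\mathcal F_t$-measurable;
- given $\mathcal F_{t-1}$, the variable $\varepsilon_t$ is centered Gaussian with variance at most one.

Let $Z$ be the matrix with rows $z_t$. We begin with two known results.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Fix an admissible sequence and a set $S$ of coordinates. With probability at least $1-\delta$, every $u$ supported on $S$ satisfies*
$$(\varepsilon^\top Zu)^2\le(\|u\|^2+\|Zu\|^2)\{\log\det(I+Z_S^\top Z_S)+2\log(1/\delta)\}.$$

**Lemma 2** (Hanson–Wright; Rudelson and Vershynin, 2013). *Let $g\sim N(0,\Gamma)$ and $H'=\Gamma^{1/2}H\Gamma^{1/2}$. With probability at least $1-2e^{-s}$,*
$$|g^\top Hg-\operatorname{tr}H'|\le C(\|H'\|_F\sqrt s+\|H'\|s).$$

We also use Maurey's sampling argument. Given $h\neq0$, let $u$ be the average of $K$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. For $h=0$, take $u=0$. Then $u$ is $K$-sparse, its support lies in that of $h$, and
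$$\mathbb Eu=h,\qquad\|u\|_1\le\|h\|_1,\qquad\mathbb E\|Z(u-h)\|^2\le\frac{\|h\|_1^2}K\max_j\|Z_j\|^2.\tag{7}$$

**Lemma 3.** *Suppose Assumptions 1 and 3 hold and $\lambda\le c$. There are absolute constants $c_0,C_0$ such that, with probability at least $1-1/(4p)$,*
$$\max_j\|X_j\|^2\le C_0T\bar\tau,\qquad\|Xu\|\ge\tfrac14\sqrt T\|u\|\ \text{ whenever }\|u\|_0\le K:=\lfloor c_0/\lambda\rfloor.$$

*Proof.* The lag-$h$ autocovariance of a coordinate is at most $\tau\rho^{|h|}$ in absolute value. Thus $\mathrm{Cov}(X_j)$ has trace at most $T\tau$ and norm at most $\min(T\tau,2\tau^2)$. Lemma 2 with $s=CL$ gives
$$\|X_j\|^2\le CT\tau\{1+\min(L,\tau\lambda)\}\le C_0T\bar\tau$$
for all $j$, with probability at least $1-1/(8p)$.

Fix a unit vector $u$. Given the earlier observations, $u^\top x_t$ is Gaussian with variance at least $1/2$. The conditional mean of $e^{-(u^\top x_t)^2}$ is therefore at most $2^{-1/2}$, and
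$$\mathbb P(\|Xu\|^2\le T/8)\le e^{T/8}2^{-T/2}\le e^{-T/5}.$$
On each support of size $\min(K,p)$, take a net of the unit sphere with mesh $1/(10\sqrt{KC_0\bar\tau})$. There are at most $e^{CKL}\le e^{T/10}$ points in total when $c_0$ is small. On the first event, moving to the nearest net point changes $\|Xu\|$ by at most $\sqrt T/10$. Since $8^{-1/2}-1/10>1/4$ and $e^{-T/10}\le1/(8p)$, the result follows. ∎

Let $\mathcal D=\{d:\|d\|\le2,\ \sum_j|d_j|^q\le2R\}$. This set contains the difference of any two feasible points of (3).

**Lemma 4.** *Suppose $\psi\le1$, and fix an absolute constant $C_1$. The following statements concern matrices with $\max_j\|Z_j\|^2\le C_1T\bar\tau$.*

*(a) For every $d\in\mathcal D$ there is a vector $u$ with $\|u\|_0\le8\psi/\lambda$ such that*
$$\|Z(d-u)\|^2\le CT\psi,\quad\|d-u\|_1\le\frac{4\psi}{\sqrt{\bar\tau\lambda}},\quad\|u\|^2\le8T\psi,\quad\|d\|^2\le\|u\|^2+2\psi.$$

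*(b) For an admissible sequence, outside an event of probability $e^{-4L}$, the column bound implies $\|Z^\top\varepsilon\|_\infty\le CT\sqrt{\bar\tau\lambda}$ and*
$$|\varepsilon^\top Zd|\le C\big(\sqrt{T\psi}\,\|Zd\|+T\psi\big)\qquad\text{for all }d\in\mathcal D.\tag{8}$$

*Proof.* (a) The hypothesis gives $\lambda\le\psi\le1$, so $T\psi\ge L\ge1$. Put $\eta=\sqrt{\lambda/\bar\tau}$. Write $d=d'+h$, where $d'$ retains the entries larger than $\eta$ in absolute value. Then
$$\|d'\|_0\le2R\eta^{-q}=\frac{2\psi}\lambda,\qquad\|h\|_1\le2R\eta^{1-q}=\frac{2\psi}{\sqrt{\bar\tau\lambda}},\qquad\|h\|^2\le2R\eta^{2-q}=\frac{2\psi}{\bar\tau}.$$
Apply (7) to $h$ with $\lceil2\psi/\lambda\rceil$ draws, and choose a realization $h'$ with $\|Z(h'-h)\|^2\le2C_1T\psi$. Since $d'$ and $h'$ have disjoint supports, $u=d'+h'$ has all the stated properties.

(b) Apply Lemma 1 to every nonempty $S$ with $\delta=e^{-6|S|L}$. The total failure probability is at most $\sum_{j\ge1}p^je^{-6jL}\le e^{-4L}$. By Hadamard's inequality, the log-determinant is at most $|S|\log(1+C_1T\bar\tau)\le C|S|L$. Hence, for every $u$,
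$$|\varepsilon^\top Zu|\le C\sqrt{\|u\|_0L}\,(\|u\|+\|Zu\|).$$
Taking $u=e_j$ proves the first claim. For the vector $u$ from part (a), the right side is at most $C(\sqrt{T\psi}\|Zd\|+T\psi)$. Finally, $|\varepsilon^\top Z(d-u)|\le\|Z^\top\varepsilon\|_\infty\|d-u\|_1\le CT\psi$. ∎

The last lemma is a second-moment calculation of the kind used by Ren et al. (2015).

**Lemma 5.** *Divide $kN$ coordinates into $k$ blocks of size $N$. Let $\theta$ equal $k^{-1/2}$ at one independent uniform coordinate in each block, and zero elsewhere. For $t=1,\dots,T'$, let*
$$Y_t=MG_t\theta+\varepsilon_t\in\mathbb R^r.$$
*Here the $G_t\in\mathbb R^{r\times kN}$ have independent standard Gaussian entries, the $\varepsilon_t$ are identically distributed centered Gaussian vectors, and $\theta$ and all these variables are independent. Suppose $S=\mathrm{Cov}(Y_t)\succeq I$ and $\|M\|_F^2\le1/2$.*

*Let $P$ be the law of $(G_t,Y_t)_{t\le T'}$. Let $Q$ be the law under which the $Y_t$ are instead independent $N(0,S)$ vectors, independent of the $G_t$. Then*
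$$1+\chi^2(P\|Q)\le\Big(1+\frac{\exp(2T'\|M\|_F^2/k)}N\Big)^k.$$

*Proof.* Let $c_1,\dots,c_r$ be the singular values of $S^{-1/2}M$, so that $\sum_ic_i^2\le\|M\|_F^2$. Rotate $S^{-1/2}Y_t$ and $G_t\theta$ by the singular vectors, which do not depend on $\theta$. Given $\theta$, this produces $r$ independent pairs $(y_i,g_i)$ of standard Gaussians with correlations $c_i$.

By Mehler's formula, the likelihood ratio of one observation is
$$\Lambda_\theta=\prod_i\sum_{j\ge0}c_i^jH_j(y_i)H_j(g_i),$$
where the $H_j$ are the orthonormal Hermite polynomials. For $\omega=\theta^\top\theta'\in[0,1]$, it follows that
$$\mathbb E_Q\Lambda_\theta\Lambda_{\theta'}=\prod_i(1-c_i^2\omega)^{-1}\le\exp(2\|M\|_F^2\,\omega).$$
Raise this to the power $T'$ and average over independent $\theta,\theta'$. Since $k\omega\sim\mathrm{Bin}(k,1/N)$, the bound follows. ∎

**Proof of Theorem 1.** Write $d_i=a_i-\hat a_i\in\mathcal D$ and $W_i=(w_{t,i})_{t=0}^{T-1}$. We work on the event of Lemma 3 and the events of Lemma 4(b) for the $p$ admissible sequences $(x_t,w_{t,i})$.

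Optimality in (3) gives $\|Xd_i\|^2\le2|W_i^\top Xd_i|$. Combining this with (8),
$$\|Xd_i\|^2\le CT\psi.\tag{9}$$
Let $u$ approximate $d_i$ as in Lemma 4(a), with $Z=X$. Then $\|Xu\|^2\le CT\psi$, and $\|u\|_0\le K$ because $\psi\le c$. Lemma 3 gives $\|u\|^2\le C\psi$. Hence $\|d_i\|^2\le C\psi$, which is the first claim.

Now let $\Omega=I$, and write $\mathbb E_T$ for the average over $t=1,\dots,T-1$. By Lemma 2, with probability at least $1-1/(4p)$, for all $i,j$,
$$|\mathbb E_Tw_{t,i}w_{t-1,j}|\le C\sqrt\lambda,\qquad|\mathbb E_Tw_{t-1,j}^2-1|\le C\sqrt\lambda.\tag{10}$$
Since $r_{t,i}=w_{t,i}+d_i^\top x_t$,
$$\begin{aligned}\tilde A_{ij}-A_{ij}={}&\mathbb E_Tw_{t,i}w_{t-1,j}+\mathbb E_Tw_{t,i}\,d_j^\top x_{t-1}+\mathbb E_T(d_i^\top x_t)(d_j^\top x_{t-1})\\&+\big\{\mathbb E_T(d_i^\top x_t)w_{t-1,j}-d_{ij}\big\}.\end{aligned}$$
The first term is $O(\sqrt\lambda)$ by (10). The second is $O(\psi)$, by (9) and by (8) for the admissible sequence $(x_{t-1},w_{t,i})$. The third is $O(\psi)$ by (9) and Cauchy–Schwarz.

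For the fourth term, set $z_t=x_t-w_{t-1,j}e_j$. The sequence $(z_t,w_{t-1,j})$ is admissible for the filtration
$$\mathcal F_{t-1}=\sigma\big(x_0,\dots,x_{t-1},(w_{t-1,l})_{l\ne j}\big),$$
because $\Omega=I$. Its columns satisfy the bound required in Lemma 4, by Lemma 3 and (10). Moreover,
$$\|Zd_i\|\le\|Xd_i\|+C\sqrt T|d_{ij}|\le C\sqrt{T\psi}.$$
The fourth term equals
$$\mathbb E_T(d_i^\top z_t)w_{t-1,j}+d_{ij}(\mathbb E_Tw_{t-1,j}^2-1),$$
which is $O(\psi+\sqrt\lambda)$ by (8) and (10).

We applied Lemma 4(b) to $3p$ sequences. The total failure probability is at most $1/(2p)+3pe^{-4L}\le1/p$. ∎

**Proof of Theorem 2.** Put $\lambda_0=\log p/T$, $\psi_0=R\tau^{q/2}\lambda_0^{1-q/2}$ and $c_*=1/432$.

We use the following observation twice. If two mixtures $P_+,P_-$ satisfy $\chi^2(P_\pm\|Q)\le0.04$ for a common $Q$, then their total variation distance is at most $0.2$. Every test between them then errs with probability at least $0.4$ under one of the two.

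*Step 1: the term $\sqrt{\lambda_0}$.* Let $a^2=c_*\min(1,\lambda_0)$. Under $P_\pm$, the only nonzero entry of $A$ is $A_{1J}=\pm a$, with $J$ uniform on $\{2,\dots,p\}$. Apply Lemma 5 with $k=r=1$, $N=p-1$, $G_t=(x_{t,2},\dots,x_{t,p})$ and $Y_t=x_{t+1,1}$, for $t=-1,\dots,T-1$. The remaining observed variables are independent of these and do not depend on $A$. For both signs and the same $Q$,
$$\chi^2(P_\pm\|Q)\le p^{1/4}/(p-1)\le0.04.$$
The two families of matrices are at distance at least $a$ in $\|\cdot\|_{\max}$. Every estimator therefore has error at least $a/2$ with probability at least $0.4$ for some member.

Now let $k=\lfloor\min(\psi_0,1)/(2\lambda_0)\rfloor$. If $k=0$, then $\min(\psi_0,1)\le2\min(1,\sqrt{\lambda_0})$ and we are done. Otherwise set $b=c_*k\lambda_0$, so that
$$\frac{c_*}4\min(\psi_0,1)\le b\le\frac{c_*}2,\qquad k\le T/2.$$

*Step 2: the systems.* Take $N=\lceil\sqrt p\rceil$ and $kN$ disjoint chains as in Section 2.2. Let $V_t\in\mathbb R^{kN}$ collect their last nodes. Draw $\theta$ as in Lemma 5, and now set $a=b/(1+b)$. Add nodes $V'\in\mathbb R^{kN}$, $u$ and $y$, with
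$$\begin{aligned}V'_{t+1}&=\tfrac14V_t+\xi_t,\\u_{t+1}&=\frac{\sqrt b}\sigma\theta^\top V_t+w^u_t,\\y_{t+1}&=\pm\Big(au_t-\frac{4\sqrt b}\sigma\theta^\top V'_t\Big)+w^y_t.\end{aligned}$$
All innovations are standard Gaussian. This uses $kN(n+1)+2\le T\tau N+2\le p$ nodes. The remaining nodes are isolated.

After permuting rows and columns separately, $A$ is block diagonal with three nonzero blocks. Their norms are
$$\rho,\qquad\sqrt{1/16+b/\sigma^2},\qquad\sqrt{a^2+16b/\sigma^2}.$$
The last two are at most $1/2\le\rho$, so Assumption 1 holds.

By (2), each coefficient involving $\theta$ has magnitude at most $16\sqrt{b/(k\tau)}\le\sqrt{\lambda_0/\tau}$. In the rows of $u$ and $y$, the sum of $q$th powers is therefore at most
$$1+k(\lambda_0/\tau)^{q/2}\le1+R/2\le R.$$
Every other row has at most one nonzero entry, so Assumption 2 holds.

*Step 3: the sign is hidden.* Each chain innovation enters $V_t$ for exactly one $t$. Hence the matrices $G_t$ with rows $V_t^\top/\sigma$ and $\xi_t^\top$ are independent and standard Gaussian. For the plus sign, $Y_t=(u_{t+1},y_{t+2})^\top$ satisfies
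$$Y_t=MG_t\theta+\begin{pmatrix}w_t^u\\aw_t^u+w_{t+1}^y\end{pmatrix},\qquad M=\sqrt b\begin{pmatrix}1&0\\a-1&-4/\sigma\end{pmatrix}.$$
Here $\|M\|_F^2\le18b\le1/2$. The off-diagonal entry of $S=\mathrm{Cov}(Y_t)$ is $a(1+b)-b=0$, and both diagonal entries are at least one.

Give the estimator the entire history of all nodes other than $u$ and $y$, together with $Y_{-2},\dots,Y_{T-1}$. These variables determine the observed trajectory. The law of the history does not depend on $\theta$ or on the sign, and it affects each $Y_t$ only through $G_t$. Lemma 5 therefore applies with $T'=T+2\le3T$. Since
$$2T'\|M\|_F^2/k\le108c_*\log p=\tfrac14\log p,$$
we obtain
$$1+\chi^2(P_+\|Q)\le\exp(kp^{-1/4})\le e^{1/40}<1.04.$$
Negating $y$ maps $P_+$ to $P_-$. It preserves $Q$, because $S$ is diagonal. The same bound thus holds for $P_-$.

The edge from $u$ to $y$ has weight $\pm a$ under $P_\pm$. Every estimator therefore has error at least $a\ge c_*\min(\psi_0,1)/8$ with probability at least $0.4$ for one of these systems. Taking the larger of this bound and the bound in Step 1 proves (6). ∎

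**Proof of Corollary 1.** The condition on $p$ gives $\log p\le L\le\frac54\log p$. For (a), use $\tilde A$ when $\psi\le c$ and the zero matrix otherwise, and compare with Theorem 2. The factor $(\bar\tau/\tau)^{q/2}$ is at most $L^{q/2}$, and equals one if $q=0$ or $T\ge\tau L$. If $q=1$ and $T<\tau L$, the lower bound is already a constant.

For (b), $T\le T_*$ means $\psi_0\ge1$. Necessity then follows from Theorem 2 and $\|\cdot\|_{\max}\le\|\cdot\|_{2,\infty}$. Sufficiency follows by solving $C\psi\le\epsilon^2$ for $T$. When $q=1$, the condition $T\ge C_\epsilon T_*$ already gives $\bar\tau=\tau$. ∎

**Proof of Theorem 3.** The hypothesis gives $\bar\tau=\tau$ and $\psi\le c$. Work on the events of Lemma 3 and of Lemma 4(b) for the sequences $(x_t,w_{t,i})$. For large $C_\mu$, we have $\mu\ge4\|X^\top W_i\|_\infty/T$ for all $i$.

We first pass from sparse to arbitrary vectors, as in Oliveira (2016). Given $d$, draw a $K$-sparse $u$ as in (7). Taking expectations in $\|u\|^2/16\le\|Xu\|^2/T$ gives
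$$\frac{\|d\|^2}{16}\le\frac{\|Xd\|^2}T+C\tau\lambda\|d\|_1^2.\tag{11}$$

Now let $d=\hat a_i^{\rm L}-a_i$, $S=\{j:|A_{ij}|>\mu\}$ and $\phi=R\mu^{2-q}$. Then $\mu^2|S|\le\phi$ and $\mu\|(a_i)_{S^c}\|_1\le\phi$. Optimality in (5) gives
$$\frac{\|Xd\|^2}T+\frac\mu2\|d\|_1\le2\mu\|d_S\|_1+2\mu\|(a_i)_{S^c}\|_1\le2\sqrt\phi\,\|d\|+2\phi.$$
Substituting in (11),
$$\|d\|^2/16\le2\sqrt\phi\,\|d\|+2\phi+C(\phi\|d\|^2+\phi^2).$$
For small $\phi$, this implies $\|d\|^2\le C\phi$. ∎

**Proof of Theorem 4.** Let $n$ and $\sigma$ be as in (2), and set $\kappa=\tau/16$. Thus $\kappa\le\sigma^2\le16\kappa$ and $\kappa/k\le1/16$. We carry out Steps 1–3 for every $i\le m$. We analyze them under the spiked hypothesis, for fixed $v$ and an index with $v_i\ne0$.

*Step 1: a regression problem.* From a sample $z^\circ$, form $z=\sqrt\alpha z^\circ+\sqrt{1-\alpha}\,g$, where $g\sim N(0,I)$ is fresh and $\alpha(1-1/k)=\kappa/(1+\kappa)$. Since $\kappa\le k-1$, we have $\alpha\le1$. The precision matrix of $z$ is $I+\kappa vv^\top$.

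Set $U_n=\sigma z_{-i}$ and $y=z_i$. Then
$$y\mid U_n\sim N\Big(\beta^\top U_n,\ \frac1{1+\kappa/k}\Big),\qquad\beta=-\frac{\kappa v_iv_{-i}}{\sigma(1+\kappa/k)}.$$
The conditional variance lies in $[1/2,1]$, and
$$\frac\tau{400k}\le\|\beta\|^2=\frac{\kappa^2(1-1/k)}{k\sigma^2(1+\kappa/k)^2}\le\frac\tau{16k}.\tag{12}$$

Let $\nu=v_{-i}/\|v_{-i}\|$. The covariance of $z_{-i}$ is the identity on $\nu^\perp$ and has an eigenvalue in $[1/(1+\kappa),1]$ along $\nu$. The density of $U_n$ relative to $N(0,\sigma^2I)$ is therefore proportional to
$$\exp\{-\gamma_n(\nu^\top U_n)^2/2\},\qquad0\le\gamma_n\le\kappa/\sigma^2\le1.\tag{13}$$

*Step 2: a Gaussian bridge.* Consider the reference chain $U_1=g_1$, $U_{j+1}=\rho U_j+g_{j+1}$ in $\mathbb R^{m-1}$, with independent standard Gaussian $g_j$. Its endpoint has law $N(0,\sigma^2I)$. Sample $U_1,\dots,U_{n-1}$ from the conditional law of this chain, given that its endpoint equals our $U_n$. This takes polynomial time and does not use $v$.

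The resulting joint law is the reference law weighted by (13). We identify it by a Doob transform. Define
$$\gamma_j=\frac{\rho^2\gamma_{j+1}}{1+\gamma_{j+1}}\in[0,1]\quad(j<n),\qquad B_j=(I+\gamma_j\nu\nu^\top)^{-1}.$$
Gaussian integration shows that the conditional expectation of (13) given $U_j$, under the reference law, is proportional to $\exp\{-\gamma_j(\nu^\top U_j)^2/2\}$. Completing the square then shows that the weighted chain is Markov, with
$$U_1\sim N(0,B_1),\qquad U_{j+1}\mid U_j\sim N(\rho B_{j+1}U_j,\ B_{j+1}).$$
Also $I/2\preceq B_j\preceq I$. The bridge uses fresh randomness, so the law of $y$ given $U_1,\dots,U_n$ is the one in Step 1.

*Step 3: a stationary trajectory.* Make independent copies $(U^{[s]}_1,\dots,U_n^{[s]},y^{[s]})$ for $s=-n-1,\dots,T-1$. Define
$$x_t=\big(U_1^{[t-1]},\dots,U_n^{[t-n]},\ y^{[t-n-1]}\big),\qquad0\le t\le T.$$
This is exactly a stationary trajectory of (1). The matrix $A$ is a block shift with blocks $\rho B_2,\dots,\rho B_n,\beta^\top$, and
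$$\Omega=\mathrm{diag}\big(B_1,\dots,B_n,\ (1+\kappa/k)^{-1}\big).$$
Assumption 3 holds. Assumption 1 holds because $\|\beta\|\le1/4$.

Each row of $\rho B_j$ has a diagonal entry of magnitude at most one and at most $k$ other nonzero entries, each of magnitude at most $1/k$. By (12), the $k-1$ nonzero entries of $\beta$ have magnitude at most $\sqrt\tau/k$. Thus Assumption 2 holds with $R=2k^{1-q}\tau^{q/2}$.

*Step 4: the test.* Run the estimator and let $\check\beta$ be its estimate of the block $\beta$. By (12), with probability at least $2/3$ we have $\|\check\beta-\beta\|\le\|\beta\|/2$. In that case, $\check\nu=\check\beta/\|\check\beta\|$ satisfies $(\check\nu^\top\nu)^2\ge3/4$. For a fresh spiked sample,
$$\mathrm{Var}(\check\nu^\top z^\circ_{-i})=1-(1-1/k)^2(\check\nu^\top\nu)^2<1/2.$$

Repeat the construction on $\lceil\log m\rceil$ independent batches, for every $i$, and discard zero estimates. This gives at most $m\lceil\log m\rceil$ candidates $(i,\check\nu)$. Under the spiked hypothesis, at least one has variance below $1/2$, with probability at least $1-1/m$. Under the null hypothesis, every candidate has variance exactly one on a fresh sample, whatever the estimator returns.

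Declare a spike if some candidate has mean square below $3/4$ on $\lceil C\log m\rceil$ fresh samples. Chi-square tail bounds and a union bound make both error probabilities $O(1/m)$. The test uses $O((T+n)\log m)$ samples in total. ∎

**Proof of Corollary 2.** Suppose such an estimator exists. Fix any $\zeta\in(0,1]$ and take $\tau=k^\zeta$ and $T=\lceil k^2\tau^{-\epsilon/2}\rceil$, with $R$ and $p$ as in Theorem 4. The guaranteed squared error is
$$2(\log p)^D\,\tau^{-\epsilon}\,\frac\tau k\Big(\frac{k^2}T\Big)^{1-q/2}\le2(\log p)^D\,\tau^{-\epsilon/2}\,\frac\tau k.$$
This is below $\tau/(1600k)$ for large $k$. Theorem 4 then gives a polynomial-time test with vanishing error that uses $O(k^{2-\zeta\epsilon/4})$ samples, contradicting Assumption 4. ∎
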